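# On the Injectivity Assumption in the Convergence Characterization of M-Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For a real matrix $A$ with positive diagonal and nonpositive off-diagonal elements, the following properties coincide [see Varga (1962)]:

$$A \text{ is an } M\text{-matrix};\tag{1.1}$$

$$\text{the Jacobi (or Gauss–Seidel) process for } Ax=z \text{ converges for all } z \text{ and all starting points.}\tag{1.2}$$

Rheinboldt (1970) carried this equivalence over to the class $\mathscr F_n$ of continuous, off-diagonally antitone, and surjectively diagonally isotone mappings $F:R^n\to R^n$. By his Theorem 3.4, such a mapping is a surjective M-function if and only if it satisfies the analogue of (1.2) *and is injective*. Injectivity does not appear in the linear statement, and he conjectured that it can be omitted in the nonlinear one as well. We know of no published answer.

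This article settles the conjecture on every network. It also shows that, in sufficiently high dimension, the false conjecture cannot be repaired by any decidable criterion, or even by any Borel criterion.

Section 2 contains a cubic counterexample and introduces the period of a component of a network with respect to a process. In Section 3 we prove that the conjecture is true on a given network exactly if no component containing a cycle has period one. For the Jacobi process it is thus true on the five-point difference network and false on the nine-point network. Whenever it fails, there is a real-analytic counterexample which survives all small Lipschitz perturbations within $\mathscr F_n$.

One may then ask for a wider class than the M-functions which does characterize (1.2). Sections 4 and 5 give a lower bound for the complexity of any such class. For semialgebraic $F$ it is decidable whether $F$ is a surjective M-function, so the conjecture would have made (1.2) decidable. We prove that, for either process, (1.2) is undecidable for semialgebraic Lipschitz mappings in $\mathscr F_{117}$. Moreover, for $n\ge18$ the mappings in $\mathscr F_n$ satisfying (1.2) do not form a Borel set, whereas the continuous surjective M-functions do.

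Several ideas are borrowed. Periods of iteration matrices are classical [Varga (1962)], and their connection with limit cycles is known for conjunctive Boolean networks [see Aracena, Bridoux, Gómez, and Salinas (2022)]. Example 2.2 uses descent in the manner of Schechter (1962), and Lemma 2.4 uses the familiar device of an invariant cone. The placement of arbitrary dynamics inside an order-preserving system goes back to Smale (1976).

Stability problems without order structure were proved undecidable by Blondel, Bournez, Koiran, Papadimitriou, and Tsitsiklis (2001), by Korda (2026), and by Shevchenko, Liu, and Liu (2026). The last of these papers also uses rotations whose frequencies are state variables. The additional difficulty in (1.2) is that $z$ is arbitrary. Every point is stationary for some $z$, and the construction must control the iteration under every constant forcing term.

## 2. Global Convergence and the Periods of a Network

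Vectors are ordered componentwise, and $e=(1,\dots,1)^T$. In Sections 2 and 3, Lipschitz constants $\operatorname{Lip}$ refer to the maximum norm.

The class $\mathscr F_n$ consists of the continuous $F:R^n\to R^n$ for which each $f_i$ is nonincreasing in every $x_j$, $j\ne i$, and is a strictly increasing function of $x_i$ onto $R^1$. Such an $F$ is an *M-function* if $Fx\le Fy$ implies $x\le y$. Its *network* $\Omega_F$ has the nodes $1,\dots,n$ and a link $(i,j)$, $i\ne j$, whenever $f_i$ depends on $x_j$.

A *process* determines $x_i^k$ from

$$f_i\big(x_1^{k-\delta_{i1}},\dots,x_i^k,\dots,x_n^{k-\delta_{in}}\big)=z_i,\qquad i=1,\dots,n,\quad k\ge1. \tag{2.1}$$

For the Jacobi process all *lags* $\delta_{ij}$, $i\neq j$, equal one. For the Gauss–Seidel process in a given ordering of the nodes, $\delta_{ij}=0$ if $j$ precedes $i$, and $\delta_{ij}=1$ otherwise. When no ordering is specified, the natural one is meant. A process *converges globally* for $F$ if $\{x^k\}$ converges for all $x^0,z\in R^n$.

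**Theorem 2.1** [Rheinboldt (1970), Theorem 3.4]. *Fix a process. A mapping $F\in\mathscr F_n$ is a surjective M-function if and only if it is injective and the process converges globally for $F$.*

**Example 2.2.** Let $n=3$ and

$$f_i(x)=x_i^3+3x_i-2\sum_{j\ne i}x_j .$$

Then $F\in\mathscr F_3$ and $F(-e)=F(0)=F(e)$. Nevertheless, every process converges globally.

To see this, set $W=2(ee^T-I)$ and

$$V(x)=\sum_i\left(\tfrac14x_i^4+\tfrac32x_i^2\right)-\tfrac12x^TWx-z^Tx.$$

A Jacobi step, or a single Gauss–Seidel update, replaces $x$ by $y=x+\Delta$, where $y_i^3+3y_i=(Wx+z)_i$ for each updated $i$. The least eigenvalue of $W$ is $-2$, and hence

$$V(y)-V(x)\le-\tfrac32\Delta^T\Delta-\tfrac12\Delta^TW\Delta\le-\tfrac12\Delta^T\Delta .$$

Since $V$ is coercive, the iterates are bounded, their increments tend to zero, and all limit points solve $Fx=z$. The equations express each $x_i^3$ by terms of lower degree. The polynomial functions on the solution set therefore form a space of dimension at most $27$, and this set is finite. A bounded sequence with vanishing increments and finitely many limit points converges.

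To locate the source of this behavior, we use the following concept.

**Definition 2.3.** A *component* of a network is a maximal set of mutually reachable nodes. It is *nontrivial* if it contains a directed cycle. The lag of a path is the sum of the lags of its links. The *period* of a nontrivial component, for a given process, is the greatest common divisor of the lags of its cycles.

Every cycle has positive lag, so the period is a positive integer. In the absence of symmetry, the descent argument will be replaced by the next lemma.

**Lemma 2.4.** *Suppose that $1$ is an algebraically simple eigenvalue of the real matrix $B$, and that all other eigenvalues have modulus less than one. There is an $\eta_0>0$ such that, whenever $\operatorname{Lip}E\le\eta_0$, every bounded sequence satisfying $x^{k+1}=Bx^k+E(x^k)$ converges.*

*Proof.* Let $Bv=v\ne0$. On the complementary invariant subspace choose a norm with $\|Bw\|\le q\|w\|$, $0<q<1$, and extend it by $\|av+w\|=|a|+\|w\|$. For small $\eta_0$, the Lipschitz constant of $E$ in this norm is at most $\eta=(1-q)/4$. Writing $x^{k+1}-x^k=a_kv+w^k$, we have

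$$|a_{k+1}-a_k|+\|w^{k+1}-Bw^k\|\le\eta\,(|a_k|+\|w^k\|).$$

If $|a_k|<\|w^k\|$ for all $k$, then $\|w^{k+1}\|\le(q+2\eta)\|w^k\|$, and the increments are summable. If $|a_k|\ge\|w^k\|$ for some $k$, then

$$|a_{k+1}-a_k|\le2\eta|a_k|,\qquad \|w^{k+1}\|\le(q+2\eta)|a_k|=(1-2\eta)|a_k|\le|a_{k+1}|.$$

Thus the inequality persists and $a_k$ no longer changes sign. The partial sums of $\sum a_k$ are bounded, and again the increments are summable. ∎

## 3. The Networks on Which Injectivity Is Superfluous

The following theorem also covers the case in which the convergence of several processes is assumed at once.

**Theorem 3.1.** *Let $\Omega$ be a loopless network on $n$ nodes and $\mathscr P$ a nonempty set of processes. The following statements are equivalent:*

(a) *If $F\in\mathscr F_n$, $\Omega_F=\Omega$, and all processes of $\mathscr P$ converge globally for $F$, then $F$ is a surjective M-function.*

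(b) *Every nontrivial component of $\Omega$ has period at least two for some process of $\mathscr P$.*

*If* (b) *fails, there are a real-analytic $F_0\in\mathscr F_n$ with network $\Omega$ and an $\epsilon>0$ with the following property. Every $F\in\mathscr F_n$ with $\operatorname{Lip}(F-F_0)\le\epsilon$ is noninjective, and all processes of $\mathscr P$ converge globally for it.*

*Proof.* (1) Assume (b), let $F$ satisfy the hypotheses of (a), and suppose that $Fx=Fy=z$ with $x\ne y$. Choose a component $\Gamma$ on which $x$ and $y$ differ, but such that they agree at all other nodes reachable from $\Gamma$. Since $f_i$ is strictly increasing in $x_i$, this component is nontrivial. Take a process of $\mathscr P$ for which it has period $p\ge2$.

Fix a node of $\Gamma$, and let $c(i)$ be the lag, modulo $p$, of a path from $i\in\Gamma$ to that node. This is well-defined, because all closed paths in $\Gamma$ have lag divisible by $p$. For each link in $\Gamma$,

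$$c(i)\equiv c(j)+\delta_{ij}\pmod p. \tag{3.1}$$

For $i\in\Gamma$ put $\xi_i^k=y_i$ if $k\equiv c(i)$, and $\xi_i^k=x_i$ otherwise. At the other nodes reachable from $\Gamma$ put $\xi_i^k=x_i=y_i$. By (3.1), the arguments on which $f_i$ depends in (2.1) are then all taken from $x$, or all taken from $y$.

Hence, however $\xi^0$ is extended to the remaining nodes, the process reproduces these values. It does not converge, which is a contradiction. Thus $F$ is injective, and (a) follows from Theorem 2.1.

(2) Now let $\Gamma$ be a nontrivial component with period one for all processes of $\mathscr P$. Choose $P=(p_{ij})\ge0$, positive exactly on the links of $\Omega$, with

$$\sum_{j\in\Gamma}p_{ij}=1\quad(i\in\Gamma),\qquad \sum_jp_{ij}\le\tfrac12\quad(i\notin\Gamma).$$

The block triangular form given by the components shows that $P$ has spectral radius one. For a process of $\mathscr P$, write $P=L+U$, where $L$ contains the elements with lag zero and is therefore nilpotent. We claim that $B=(I-L)^{-1}U$ satisfies the conditions of Lemma 2.4.

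For $\lambda\neq0$ we have $\det(\lambda I-B)=\lambda^n\det(I-L-\lambda^{-1}U)$. The last determinant factors over the components, and for $|\lambda|\ge1$ only the factor belonging to $\Gamma$ can vanish. If it does, there is a vector $\xi$ with $\max|\xi_i|=1$ and

$$\xi_i=\sum_{j\in\Gamma}p_{ij}\lambda^{-\delta_{ij}}\xi_j,\qquad i\in\Gamma.$$

At a node with $|\xi_i|=1$, strict convexity of the unit disk gives $\xi_i=\lambda^{-\delta_{ij}}\xi_j$ and $|\xi_j|=1$ for every link $(i,j)$ in $\Gamma$. These relations spread through $\Gamma$. Hence $\lambda^l=1$ for the lag $l$ of every cycle in $\Gamma$, and so $\lambda=1$.

The derivative of the factor at $\lambda=1$ is $\operatorname{tr}[\operatorname{adj}(I-P_\Gamma)U_\Gamma]$, where the subscript indicates the principal submatrix. It is positive, since $U_\Gamma\ne0$ and the adjugate has positive elements for the irreducible stochastic matrix $P_\Gamma$. This proves the claim.

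(3) Set $A=I-P$ and, with $\tanh$ applied componentwise,

$$F_0x=Ax+\eta\,(x-2\tanh x).$$

Here $\eta\in(0,1)$ is small and is not an eigenvalue of $A$. Then $F_0\in\mathscr F_n$ has network $\Omega$.

Let $F\in\mathscr F_n$ satisfy $\operatorname{Lip}(F-F_0)\le\epsilon\le\eta$, and let $S$ denote one sweep of a process of $\mathscr P$ for $Fx=z$. Since $\operatorname{Lip}(F-A)\le2\eta$, the differences $\Delta=x-y$ and $\Delta'=Sx-Sy$ satisfy

$$\|(I-L)\Delta'-U\Delta\|_\infty\le2\eta\max(\|\Delta\|_\infty,\|\Delta'\|_\infty).$$

Thus $\operatorname{Lip}(S-B)=O(\eta)$, uniformly in $F$ and $z$. As $\mathscr P$ is finite, we may fix $\eta$ so that Lemma 2.4 applies to all its processes.

The vector $u=(A+\eta I)^{-1}e$ is positive. If $\epsilon\|u\|_\infty<1$, then for large $t$

$$F(-tu)\le z\le F(tu),\qquad -tu\le x^0\le tu .$$

By the monotonicity properties of the $f_i$, each update preserves these bounds on the iterate. The iterates are therefore bounded, and they converge.

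(4) The vector $w=(A-\eta I)^{-1}e$ has a negative component. Otherwise $(1-\eta)w=e+Pw$ would give $w>0$ and $Pw<(1-\eta)w$, although $P$ has spectral radius one.

Since $F_0(tw)=te+o(t)$, we have $F_0(tw)>F_0(0)$ for some $t>0$. For small $\epsilon$ also $F(tw)>F(0)$. Hence $F$ is not an M-function, and by (3) and Theorem 2.1 it is not injective. ∎

**Corollary 3.2.** *For the Jacobi process, injectivity can be omitted from Theorem 2.1 on every bipartite network. For a Gauss–Seidel process it cannot be omitted on any network containing two opposite links. It can be omitted on all of $\mathscr F_n$ exactly if $n\le2$ in the first case, and exactly if $n=1$ in the second.*

*Proof.* The Jacobi lag of a cycle is its length, and two opposite links form a cycle with Gauss–Seidel lag one. For $n\ge3$, the complete network has cycles of lengths two and three. ∎

The roles of the two processes can also be reversed. The network with the links $(1,2)$, $(2,3)$, $(3,1)$, $(2,4)$, $(4,3)$ has Jacobi period one and Gauss–Seidel period two.

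## 4. A Family of Mappings with a Prescribed Convergence Criterion

We now construct mappings for which global convergence is equivalent to a condition on two series that we are largely free to choose. To treat the Jacobi and Gauss–Seidel processes together, we write, for any sequence $\{v_k\}$,

$$\langle v\rangle_k=\tfrac12(v_{k-2}+v_{k-3}),\quad \nu=\tfrac25\qquad\text{(Jacobi)},$$

$$\langle v\rangle_k=v_{k-1},\quad \nu=1\qquad\text{(Gauss–Seidel)}.$$

Recursions involving $\langle\cdot\rangle_k$ are imposed for $k\ge3$, and the first three terms are free. A sequence is called *geometric* if it is $O(\theta^k)$ for some $\theta<1$.

Let $\sigma(s)=\max(-1,\min(s,1))$ and $\chi=1-|\sigma|$. For $\xi=(\xi_0,\dots,\xi_m)\in R^{m+1}$ use the coordinates

$$s=\frac1{m+1}\sum_{i=0}^m\xi_i,\qquad y_i=\xi_i-\xi_0\quad(1\le i\le m),$$

so that $\xi=se+Jy$ with a rational matrix $J$. Given a bounded Lipschitz mapping $H:R^m\to R^m$, choose an integer $K\ge1$ for which

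$$\Theta\xi=\chi(s)JH(y)+K\sigma(s)e$$

is isotone. Every large $K$ will do: the first term is Lipschitz and vanishes for $|s|\ge1$, while for $|s|\le1$ the second increases at the rate $K/(m+1)$ in each variable.

Set $\gamma=\gamma_0/K$, where $\gamma_0\in(0,1)$ is an absolute rational constant fixed in the next proof, and put $T=(1-\gamma)I+\gamma\Theta$. Define

$$F_H(a,b,c)=\Big(a-T\big(\tfrac12(b+c)\big),\ b-a,\ c-b\Big),\qquad a,b,c\in R^{m+1}. \tag{4.1}$$

Each component is its own variable minus an isotone function of other variables. Hence $F_H$ is a Lipschitz mapping in $\mathscr F_{3(m+1)}$.

**Lemma 4.1.** *The process converges globally for $F_H$ if and only if, for all $\zeta_s\in R^1$ and $\zeta_y\in R^m$, every solution of*

$$\begin{aligned}s_k&=\langle(1-\gamma)s+\gamma K\sigma(s)\rangle_k+\zeta_s,\\ y^k&=\langle(1-\gamma)y+\gamma\chi(s)H(y)\rangle_k+\zeta_y\end{aligned} \tag{4.2}$$

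*converges. All solutions are bounded, and $s_k$ always converges. If its limit is zero, then $s_k$ is geometric.*

*Proof.* For $z=(z_a,z_b,z_c)$, substitution in (2.1) shows that $\xi^k=(b^k+c^k)/2$ satisfies

$$\xi^k=\langle T\xi\rangle_k+\zeta,\qquad \zeta=z_a+z_b+\tfrac12z_c .$$

This is (4.2), and the iterates converge exactly if $\xi^k$ does. Conversely, the tail $\xi^3,\xi^4,\dots$ of any solution arises in this way with $z=(\zeta,0,0)$. For the Gauss–Seidel process take $b^0=c^0=\xi^3$. For the Jacobi process take $(a^0,b^0,c^0)=(T\xi^2+\zeta,\,T\xi^1+\zeta,\,T\xi^0+\zeta)$.

Boundedness follows from that of $\sigma$ and $H$. The recursion for $s$ is a perturbation, with Lipschitz constant at most $\gamma K=\gamma_0$, of $s_k=\langle s\rangle_k$. The latter has the characteristic polynomial $\lambda-1$ or $(\lambda-1)(\lambda^2+\lambda+\frac12)$. We fix $\gamma_0$ so that Lemma 2.4 applies to both companion matrices.

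If $s_k\to0$, then $\zeta_s=0$, and the recursion is eventually linear and homogeneous with constant coefficients. A solution of such a recursion which tends to zero is geometric. ∎

Two elementary facts about these recursions will be needed.

**Lemma 4.2.** (a) *Let the nonexpansive maps $S_k:\mathbb C\to\mathbb C$ converge pointwise to $S$. Suppose that $Sv^*=v^*$ and $|Sv-v^*|<|v-v^*|$ for $v\ne v^*$. Then every bounded sequence with $v_k=\langle \tilde v\rangle_k$, where $\tilde v_k=S_kv_k$, converges to $v^*$.*

(b) *There are numbers $\rho_l=O(2^{-l/2})$ with $\sum\rho_l=\nu$, and an absolute constant $C$, such that $v_k=\langle v+g\rangle_k$ implies*

$$v_{k+1}-v_k=\sum_{l=0}^k\rho_lg_{k-l}+\epsilon_k,\qquad |\epsilon_k|\le C2^{-k/2}\max_{l\le2}\big(|v_l-v_0|+|g_l|\big). \tag{4.3}$$

*Moreover, $V_k-V_{k-1}=\nu\langle g\rangle_k$ for $k\ge3$, where $V_k=(2v_k+2v_{k-1}+v_{k-2})/5$ for the Jacobi process and $V_k=v_k$ for the Gauss–Seidel process.*

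*Proof.* (a) The convergence of $S_k$ is uniform on bounded sets. Hence $R=\limsup|v_k-v^*|$ satisfies $R\le\max_{|v-v^*|\le R}|Sv-v^*|$, which forces $R=0$.

(b) For the Gauss–Seidel process take $\rho_0=1$ and all other $\rho_l=0$. For the Jacobi process, $D_k=v_{k+1}-v_k$ satisfies

$$D_k+D_{k-1}+\tfrac12D_{k-2}=\tfrac12(g_{k-1}+g_{k-2}),\qquad k\ge2.$$

This gives the identity for $V_k$. Define $\rho_l$ by $\sum\rho_lt^l=(t+t^2)/(2+2t+t^2)$. Then $\epsilon_k$ solves the homogeneous recursion, whose characteristic roots have modulus $2^{-1/2}$. ∎

The main building block of $H$ is

$$h(\alpha,w)=\frac{w}{1+\beta|w|},\qquad \beta=1+i\alpha,\quad -1\le\alpha\le1,\quad w\in\mathbb C .$$

We have $|h|\le1$ and $|\partial_\alpha h|\le1$. With $t=|w|>0$ and $\kappa=(1+\beta t)^{-1}$, the real derivative with respect to $w$ maps $(a+ib)w/t$ to $\kappa(a\kappa+ib)w/t$. Its squared norm is at most $|\kappa|^2(1+|\operatorname{Im}\kappa|)\le(1+t)^{-1}$. Thus $h$ is Lipschitz, and

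$$|h(\alpha,w)-h(\alpha,w')|<|w-w'|\qquad(w\ne w'). \tag{4.4}$$

The contraction degenerates only at the origin, where it produces slowly decaying spirals.

**Lemma 4.3.** *Let $\{d_k\}$ be geometric, and let $w_k\to0$ satisfy*

$$w_k=\langle(1-\gamma)w+\gamma h(\alpha,w)+d\rangle_k .$$

*Then*

$$w_k=c\,k^{-1-i\alpha}+O(k^{-3/2}),\qquad\text{where } c=0\ \text{ or }\ |c|=1/(\gamma\nu). \tag{4.5}$$

*For $d_k\equiv0$, every $c$ of modulus $1/(\gamma\nu)$ occurs.*

*Proof.* The function $G(w)=w-h(\alpha,w)$ satisfies

$$|G(w)|\le2|w|^2,\qquad G(w)=\beta|w|w+O(|w|^3),$$

$$|G(w)-G(w')|\le C\max(|w|,|w'|)\,|w-w'|.$$

Choose $\theta<1$ with $\theta^4>2^{-1/2}$ and $d_k=O(\theta^{4k})$. By (4.3),

$$w_{k+1}-w_k=-\gamma\sum_{l=0}^k\rho_lG(w_{k-l})+O(\theta^{4k}). \tag{4.6}$$

Unless the sequence vanishes identically, we may shift the index so that $w_0\ne0$. Put $\mu_k=\max_{0\le l\le k}\theta^l|w_{k-l}|$. Then $\theta^k=O(\mu_k)$ and $|w_{k-l}|\le\mu_{k-l}\le\theta^{-l}\mu_k$, and (4.6) gives

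$$|w_{k+1}-w_k|\le C_1\mu_k^2. \tag{4.7}$$

Note that $\mu_{k+1}=\max(\theta\mu_k,|w_{k+1}|)$. If $\mu_k=|w_k|$ only finitely often, then $w_k$ is geometric and (4.5) holds with $c=0$.

Otherwise, take such a $k$ so large that $C_1|w_l|\le1-\theta$ for all $l\ge k$. By (4.7), $|w_{k+1}|\ge\theta|w_k|$, and inductively $\mu_l=|w_l|$ for all $l\ge k$. Summation of (4.7) gives $|w_k-w_{k-l}|\le C\theta^{-2l}\mu_k^2$, and hence

$$|G(w_k)-G(w_{k-l})|\le C\theta^{-3l}\mu_k^3.$$

Since $\sum|\rho_l|\theta^{-3l}<\infty$, relation (4.6) becomes

$$w_{k+1}=w_k\big(1-\gamma\nu\beta|w_k|+O(|w_k|^2)\big).$$

It follows that $|w_{k+1}|^{-1}=|w_k|^{-1}+\gamma\nu+O(|w_k|)$. This yields first $|w_k|^{-1}\sim\gamma\nu k$, and then $|w_k|^{-1}=\gamma\nu k+O(\log k)$. Consequently

$$w_{k+1}/w_k=1-\beta/k+O(k^{-2}\log k).$$

Thus $k^\beta w_k=c+O(k^{-1}\log k)$ with $|c|=1/(\gamma\nu)$.

For the last assertion, start with $w_0=w_1=w_2=a>0$. Then $|w_k|\le a$, and $w_k\to0$ by (4.4) and Lemma 4.2(a). The term $\epsilon_k$ of (4.3) is now bounded by a constant multiple of $2^{-k/2}a^2\le\mu_k^2$. Hence (4.7) holds with $C_1$ independent of $a$. For small $a$ the above induction starts at $k=0$, so that $c\ne0$. Multiplying the solution by a number of modulus one gives any desired argument of $c$. ∎

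We attach to several such spirals a variable $u$, which they rotate and damp. Let $\Pi$ be the nearest-point projection of $\mathbb C$ onto the closed unit disk. For $w=(w_0,\dots,w_d)\in\mathbb C^{d+1}$ put

$$\psi^0(w)=|\Pi w_0|^2+\sum_{j=1}^d\big||\Pi w_j|-|\Pi w_0|\big|.$$

Let $\varphi,\psi$ be nonnegative Lipschitz functions on $R^{d+1}\times\mathbb C^{d+1}$ with

$$\varphi(r,0)=0,\qquad \psi(r,w)\ge\psi^0(w). \tag{4.8}$$

For $y=(r,w,u)\in R^{d+1}\times\mathbb C^{d+1}\times\mathbb C$ define

$$H(r,w,u)=\left(0,\ \big(h(\sigma(r_j),w_j)\big)_{j=0}^d,\ \frac{\Pi u}{1+\psi(r,w)+i\varphi(r,w)}\right). \tag{4.9}$$

This mapping is bounded and Lipschitz. Here $m=3d+5$, so that $F_H\in\mathscr F_{9d+18}$.

**Theorem 4.4.** *Let $H$ be given by* (4.8) *and* (4.9). *The Jacobi (or Gauss–Seidel) process fails to converge globally for $F_H$ if and only if there are $r\in R^{d+1}$ and $c_0,\dots,c_d\in\mathbb C$, all of modulus $1/(\gamma\nu)$, for which*

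$$\sum_{k\ge1}\psi(r,\hat w^k)<\infty,\qquad \sum_{k\ge1}\varphi(r,\hat w^k)=\infty,\qquad\text{where }\ \hat w_j^k=c_jk^{-1-i\sigma(r_j)}. \tag{4.10}$$

*Proof.* (1) Consider a nonconvergent solution of (4.2), and write $\zeta_y=(\zeta_r,\zeta_w,\zeta_u)$. The sequence $s_k$ converges, and $r^k-r$ is geometric, where $r=\zeta_r/\gamma$. Each $w_j^k$ converges by (4.4) and Lemma 4.2(a); the limiting map has a fixed point because it carries a large disk into itself. Hence it is $u_k$ that does not converge.

Write $\varphi_k=\varphi(r^k,w^k)$, $\psi_k=\psi(r^k,w^k)$, and

$$\lambda_k=\frac{\chi(s_k)}{1+\psi_k+i\varphi_k},\qquad \lambda=\lim\lambda_k .$$

The limiting map for $u$ is $Su=(1-\gamma)u+\gamma\lambda\Pi u+\zeta_u$. If $|\lambda|<1$, it is a contraction, and Lemma 4.2(a) gives convergence. Therefore $|\lambda|=1$. This forces $s_k,\varphi_k,\psi_k\to0$ and $\lambda=1$.

If $\zeta_u\ne0$, then $S$ has the fixed point $u^*=(1+|\zeta_u|/\gamma)\zeta_u/|\zeta_u|$, which lies outside the unit disk. The projection $\Pi$ is nonexpansive everywhere and a strict contraction near $u^*$. Hence $|Su-u^*|<|u-u^*|$ for $u\ne u^*$, and again $u_k$ would converge. Thus $\zeta_u=0$.

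(2) From $\psi_k\to0$ and (4.8) we obtain $w^k\to0$ and $\psi(r,0)=0$. In particular $\zeta_w=0$. Since $s_k$ and $r^k-r$ are geometric, Lemma 4.3 gives $w^k=\hat w^k+O(k^{-3/2})$, where for the moment some $c_j$ may vanish. Therefore

$$\varphi_k=\varphi(r,\hat w^k)+O(k^{-3/2})=O(1/k),\qquad \psi_k=\psi(r,\hat w^k)+O(k^{-3/2})=O(1/k). \tag{4.11}$$

Because $|u_k|-1\le(1-\gamma)\langle|u|-1\rangle_k$, the sequence $u_k-\Pi u_k$ is geometric. Hence

$$u_k=\langle u+g\rangle_k,\qquad g_k=-\gamma(\psi_k+i\varphi_k)u_k+O(k^{-2}).$$

By Lemma 4.2(b), $u_{k+1}-u_k=O(1/k)$. The averages $U_k$ formed from $u_k$ as in that lemma thus satisfy $U_k=u_k+O(1/k)$ and

$$U_k=\big(1-\gamma\nu\langle\psi+i\varphi\rangle_k\big)U_{k-1}+O(k^{-2}).$$

With $\Phi_k=\gamma\nu\sum_{l=3}^k\langle\varphi\rangle_l$ and $Z_k=\exp(i\Phi_k)U_k$, this gives

$$Z_k=\exp(-\gamma\nu\langle\psi\rangle_k)\,Z_{k-1}+O(k^{-2}). \tag{4.12}$$

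If $\sum\psi_k=\infty$, then $Z_k\to0$ and $u_k\to0$. Hence $\sum\psi_k<\infty$, and $Z_k$ converges. Since $u_k$ does not, $\sum\varphi_k=\infty$. By (4.11), both conditions (4.10) hold. In view of (4.8), the first shows that all $|c_j|$ are equal, and the second that they are not zero.

(3) Conversely, assume (4.10). Then $\psi(r,0)=0$. Take $s_k\equiv0$, $r^k\equiv r$, and $\zeta_r=\gamma r$, with all other forcing terms zero. Lemma 4.3 provides solutions $w_j^k$ with the prescribed $c_j$, and (4.11) holds.

Start the recursion for $u$ at a late index $k_0$, with $u_{k_0}=u_{k_0+1}=u_{k_0+2}=1$. Then $|u_k|\le1$ for all $k\ge k_0$, and the derivation of (4.12) applies for $k\ge k_0+3$. Its constants do not depend on $k_0$, since the initial term in (4.3) is now $O(2^{-(k-k_0)/2}/k_0)=O(1/k)$. For large $k_0$ we thus have

$$|Z_{k_0+2}|=1,\qquad \sum_{k\ge k_0+3}|Z_k-Z_{k-1}|\le C\sum_{k\ge k_0}(\psi_k+k^{-2})<\tfrac12 .$$

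So $Z_k$ has a nonzero limit. On the other hand, $\Phi_k\to\infty$ with increments tending to zero. Hence $U_k$ and $u_k$ do not converge. After a shift of the index, Lemma 4.1 completes the proof. ∎

## 5. The Absence of Decidable and of Borel Convergence Criteria

A mapping is *semialgebraic* if its graph is given by a Boolean combination of polynomial inequalities, here always with integer coefficients. The statement that such a mapping is a surjective M-function is a first-order sentence about the real numbers, and is therefore decidable [Tarski (1951)]. By Theorem 2.1, so is the conjunction of injectivity and global convergence in $\mathscr F_n$.

For global convergence alone we use the following form of the unsolvability of Hilbert's tenth problem [Sun (2021)]: no algorithm decides whether an integer polynomial in $11$ variables has a zero in $\mathbb Z^{11}$.

**Theorem 5.1.** *From any integer polynomial $Q$ in $d$ variables one can compute a semialgebraic Lipschitz mapping $F\in\mathscr F_{9d+18}$ with the following property. If $Q$ has no integer zero, both the Jacobi and the Gauss–Seidel process converge globally for $F$; otherwise neither does.*

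*In particular, global convergence of either process is undecidable for semialgebraic Lipschitz mappings in $\mathscr F_{117}$.*

*Proof.* Let $\tilde Q(\alpha_0,\dots,\alpha_d)$ be the homogenization of $Q$, with homogenizing variable $\alpha_0$. Write $\alpha_j=\sigma(r_j)$, $v_j=\Pi w_j$, and $t^+=\max(t,0)$. Set

$$\varphi=|\alpha_0||v_0|,\qquad \psi=\psi^0(w)+|\tilde Q(\alpha)|+\sum_{j=1}^d\Big(|\alpha_0|\,\big|v_j-|v_j|\big|-\big|v_0-|v_0|\big|\Big)^+ .$$

These functions are semialgebraic and Lipschitz, and they satisfy (4.8). Tarski's procedure finds an integer $K$ for which $\Theta$ is isotone, and then a description of $F=F_H$. It remains to show that, for either value of $\nu$, (4.10) can be satisfied exactly if $Q$ has an integer zero.

Put $\omega_j(\tau)=(c_j/|c_j|)\exp(-i\alpha_j\tau)$. For large $k$, the $j$-th term of the last sum, evaluated at $(r,\hat w^k)$, equals

$$\frac{\Psi_j(\log k)}{\gamma\nu k},\qquad \Psi_j=\big(|\alpha_0||\omega_j-1|-|\omega_0-1|\big)^+ .$$

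Moreover, $\psi^0(\hat w^k)=O(k^{-2})$. Hence (4.10) is equivalent to

$$\alpha_0\ne0,\qquad \tilde Q(\alpha)=0,\qquad \sum_k\Psi_j(\log k)/k<\infty\quad(1\le j\le d). \tag{5.1}$$

Suppose that $Q(t_1,\dots,t_d)=0$ with integers $t_j$. Choose $r_0=1/\max(1,|t_1|,\dots,|t_d|)$, $r_j=t_jr_0$, and all $c_j$ positive. Then $\alpha=r$ and $\omega_j=\omega_0^{t_j}$, so that

$$|\alpha_0||\omega_j-1|\le|\alpha_0t_j||\omega_0-1|\le|\omega_0-1|.$$

Thus all $\Psi_j$ vanish, and (5.1) holds.

Conversely, assume (5.1), and suppose that some $\alpha_j/\alpha_0$ is not an integer. The points $\tau$ with $\omega_0(\tau)=1$ form an arithmetic progression. From one of them to the next, $\omega_j$ is multiplied by a fixed number $\kappa\ne1$ of modulus one. Hence $\Psi_j\ge|\alpha_0||\kappa-1|/2$ at one of any two consecutive points.

Since $\Psi_j$ is Lipschitz, it exceeds a positive constant on infinitely many disjoint intervals of a fixed length in $\tau>0$. Each sufficiently distant interval contributes at least a fixed positive amount to the series in (5.1), which is a contradiction. Thus all $\alpha_j/\alpha_0$ are integers, and they form a zero of $Q$. ∎

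This still leaves room for noneffective criteria built from countably many inequalities and limit operations. The last theorem excludes these as well. We give $C(R^n,R^n)$ the topology of locally uniform convergence.

We use a theorem of Hurewicz (1930) [see also Kechris (1995), Sections 27 and 33]: in the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric, the sets consisting only of rational numbers do not form a Borel set.

**Theorem 5.2.** *The surjective M-functions form a Borel subset of $C(R^n,R^n)$. For $n\ge18$, the set of all $F\in\mathscr F_n$ for which the Jacobi process converges globally is not a Borel set. The same holds for the Gauss–Seidel process.*

*Proof.* (1) Off-diagonal antitonicity is a closed condition. For each integer $l\geq1$, so is the existence of $x,y\in[-l,l]^n$ with $Fx\le Fy$ and $\max_i(x_i-y_i)\ge1/l$. Hence the continuous M-functions form a Borel set.

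The surjective ones are homeomorphisms [Rheinboldt (1970), Theorem 2.5]. They are therefore singled out by the requirement that for each integer $l$ there be an integer $l'$ with $[-l,l]^n\subset F([-l',l']^n)$. For fixed $l,l'$ this is a closed condition.

(2) It suffices to treat $n=18$, since we may adjoin components $f_i(x)=x_i$. Apply Theorem 4.4 with $d=0$. Enumerate the rationals as $q_1,q_2,\dots$, and set

$$t_l(r)=4^{-l}\min_{j\le l}|r-q_j|,\qquad \varphi(r,w)=\sup_l\Big(\tfrac12t_l(r)-\big||w|-t_l(r)\big|\Big)^+ .$$

As a finite-valued supremum of uniformly Lipschitz functions, $\varphi$ is Lipschitz. Moreover, $\varphi(r,0)=0$.

Fix $c>0$. If $r$ is rational, then $t_l(r)=0$ for large $l$, and $\varphi(r,c/k)=0$ for large $k$.

If $r$ is irrational, then $0<t_{l+1}\le t_l/4$, so the intervals $[3t_l/4,5t_l/4]$ are disjoint. The $l$-th interval contains $8c/(15t_l)+O(1)$ of the numbers $c/k$, and on it $\varphi(r,\cdot)\ge t_l/4$. Thus $\sum_k\varphi(r,c/k)$ diverges exactly if $r$ is irrational.

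For nonempty compact $X\subset[0,1]$, put $\psi=\psi^0(w)+\operatorname{dist}(r,X)$. The Lipschitz constants are bounded independently of $X$, so one value of $K$ serves for all $X$. The resulting mapping $F_X\in\mathscr F_{18}$ depends continuously on $X$.

The first series in (4.10) converges exactly if $r\in X$, and the second diverges exactly if $r$ is irrational. Hence either process converges globally for $F_X$ if and only if $X$ consists of rationals. If the set in question were Borel, its inverse image under $X\mapsto F_X$ would be Borel, contrary to Hurewicz's theorem. ∎

No attempt has been made to minimize the dimensions $117$ and $18$. We do not know whether global convergence remains undecidable for polynomial, or for piecewise linear, mappings in $\mathscr F_n$.
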